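\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cyc}{\mathbb C}
\newcommand{\Gr}{\mathbb G}
\newcommand{\Sys}{\mathbb S}
\newcommand{\va}{\mathbf a}
\newcommand{\vd}{\mathbf d}
\newcommand{\vk}{\mathbf k}
\newcommand{\vl}{\mathbf l}
\newcommand{\vn}{\mathbf n}
\newcommand{\vo}{\mathbf o}
\newcommand{\enc}{\mathsf{enc}_s}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\Leak}{\mathsf{Leak}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Ne}{\mathsf{Ne}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\First}{\mathsf{First}}
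\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Next}{\mathsf{Succ}}

\title{Which Freshness Bounds Leak?\\
Parameterised Dolev--Yao Secrecy with Cyclic Nonce Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boureanu, Ramanujam and Swain study secrecy for unboundedly many sessions when substitutions are well-typed and each role has a pool of only $k$ nonces. We determine how the answer can depend on $k$. We assume that each pool is consumed in cyclic order, that a session may draw several nonces, and that roles have no disequality tests. The \textbf{leak spectrum} of a protocol is the set of pool sizes at which it has an attack.

With one nonce-drawing role, we prove that \emph{a set is a leak spectrum if and only if it is closed under divisors and decidable in time polynomial in $k$}. We also characterise the spectra for any number of pools. For instance, some protocol is secure with fresh nonces and leaks exactly when $k$ is $1$ or a Mersenne prime. The main step shows that Datalog without inequality expresses every homomorphism-closed polynomial-time property of directed cycles, although the analogous statement for all finite structures is known to fail.

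Several lower bounds hold with only two nonces per session. For one fixed protocol, secrecy is EXPTIME-complete when the input is $k$ in binary. Secrecy for all sufficiently large $k$ is $\Sigma^0_2$-complete. Finally, the proposed cut-off of $k$ agents per role fails: a role with $v$ variables can need $k^{v+1}$ agents, and we give a matching upper bound.
\end{abstract}

\section{Introduction}

\paragraph{Context and motivation: a second parameter}
Secrecy in the Dolev--Yao model~\cite{DY} is undecidable, and becomes decidable when both message size and the number of nonces are bounded~\cite{DLMS}. Boureanu, Ramanujam and Swain~\cite{BRS} recently gave this restriction a parameterised form. A role $X$ has arbitrarily many agents, all of which take their nonces from a pool of $k_X$ atoms. Their motivating cases include modular counters and key rotation. For a well-typed intruder, they state that secrecy is decidable and that $k_X$ agents per role suffice to find an attack.

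In that work the number of agents varies and the pool size is fixed. A designer, however, has to choose the pool size. If a protocol has been verified for one value of $k$, what follows for the others? Is there a value beyond which the answer no longer changes?

\paragraph{Cyclic pools}
In~\cite{BRS}, agents whose indices agree modulo $k_X$ hold the same atoms. This determines the allocation when a session draws one nonce. For several nonces the allocation is left unspecified, and we use a counter: each session takes the next $d$ entries of the pool, wrapping round at the end. We call $d$ the \emph{width} of the role. This respects both the total budget and the reuse modulo $k_X$. The nonces remain opaque atoms, and no agent sees an index or the value of $k_X$.

At width one, secrecy turns out not to depend on the pool size at all. At width two, the last nonce of one session can be the first nonce of another. These overlaps link the pool into a cycle, which a protocol can explore.

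\paragraph{The difficulty: measuring a cycle without disequality}
A role can check that two nonces are equal, but not that they differ. A protocol can therefore notice that it has returned to its starting point, but cannot check directly that this is the first return. Consequently, an attack at size $k$ gives an attack at each divisor of $k$. Typing prevents a protocol from recording the length of its walk in a growing term. Its only unbounded memory consists of pool nonces, and the intruder may present one nonce as if it were two.

We show that arbitrary polynomial-time computations on $k$ are nevertheless possible, subject only to closure under divisors. Whenever the computation needs $x\ne y$, we ask instead for an accepting computation on the quotient cycle in which $x$ and $y$ are identified. If $x\ne y$, this quotient is smaller and induction supplies the computation. If $x=y$, the intruder faces the original task again and has gained nothing.

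\paragraph{Summary of comparisons}
Table~\ref{tab} sets our results beside those of~\cite{BRS}.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\linewidth}{|l|l|X|}
\hline
\textbf{Aspect} & \textbf{Stated in~\cite{BRS}} & \textbf{This work}\\\hline
Leaking pool sizes & not considered & Exactly the divisor-closed sets decidable in time $k^{O(1)}$\\\hline
Cut-off for the role & $k$ & $O(k^{v+1})$ for $v$ variables, and this is attained\\\hline
Time for a fixed protocol & $2^{\mathrm{poly}(k)}$ & $k^{O(1)}$, with no exponent valid for all protocols; can be EXPTIME-complete for binary $k$\\\hline
Secrecy for all large $k$ & not considered & $\Sigma^0_2$-complete\\\hline
\end{tabularx}
\caption{One cyclic pool of size $k$, well-typed substitutions, no disequality tests.}\label{tab}
\end{table}

\paragraph{Contribution}
Our main result, Theorem~\ref{thm:main}, characterises the leak spectra in this model for every number of pools and all widths. It identifies exactly when a secrecy proof for one freshness bound transfers to another. Section~\ref{sec:decide} proves the lower bounds in the table. The decidability conclusion of~\cite{BRS} remains true in our model, but its cut-off has to be replaced.

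\section{Related Work}

\subsection{Bounded Dolev--Yao Verification}
Durgin, Lincoln, Mitchell and Scedrov~\cite{DLMS} prove DEXPTIME-completeness of secrecy with bounded messages and nonces. We borrow two of their techniques: saturating the ground instances of roles, and encoding Horn clauses as roles that share a secret key. \c{T}iplea \emph{et al.}~\cite{TBEB} obtain NEXPTIME-completeness with freshness checks, and Stoller~\cite{Stoller} gives an exponential lower bound on the number of concurrent runs in an attack. These lower bounds use growing families of protocols. Our lower bounds on time and on agents hold for a fixed protocol, with only its pool growing.

Identifying atoms to preserve attacks is a standard argument, used for agent names by Comon-Lundh and Cortier~\cite{CC}. Avoine, Claverie and Delaune~\cite{ACD} give a formal analysis of nonce misuse. We know of no earlier characterisation of the pool sizes at which a protocol can fail.

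\subsection{Datalog and Homomorphisms}
Datalog with negated inputs captures polynomial time on successor structures~\cite{Pap,DEGV}. Feder and Vardi~\cite{FV} remove inequalities and input negation from any such program whose query is closed under homomorphisms on \emph{all} finite structures. This is the closest result to our Theorem~\ref{thm:cycles}. Its hypothesis is not available here, since our programs are known to respect homomorphisms only between cycles. Nor is there a general capture theorem to invoke: some homomorphism-closed polynomial-time queries are not expressible in Datalog~\cite{DK}, even in its order-invariant form~\cite{RT}.

Our replacement of a negative test by the goal is in the spirit of Friedman's translation~\cite{Fri}. Restarting a computation in a quotient is familiar from dynamic evaluation in computer algebra~\cite{D5}.

\bigskip
Sections~\ref{sec:prelim} and~\ref{sec:model} fix the background and the model, and Section~\ref{sec:ex} gives two examples. Section~\ref{sec:maps} proves two necessary conditions on spectra. Sections~\ref{sec:cycles} and~\ref{sec:main} prove that they suffice. Section~\ref{sec:decide} gives the lower bounds, and Section~\ref{sec:scope} discusses the assumptions.

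\section{Preliminaries}\label{sec:prelim}

Let $\N=\{1,2,\ldots\}$, and put $\|\vk\|=k_1+\dots+k_r$ for $\vk\in\N^r$. A set $S\subseteq\N^r$ is \emph{feasible} if membership of $\vk$ is decidable in time polynomial in $\|\vk\|$. It is \emph{divisor-closed} if $\vl\in S$ whenever $\vk\in S$ and $l_i\mid k_i$ for all $i$.

\subsection{Terms and Dolev--Yao Deduction}
Atoms have sort name, nonce or key. Terms are built by pairing, hashing, and symmetric and public-key encryption with atomic keys. As in~\cite{BRS}, a nonce may serve as a symmetric key. Tuples are pairs nested to the right. We write $K\vdash t$ for the usual Dolev--Yao derivability relation and use three standard facts.
\begin{description}
\item[(D1)] If $h$ maps nonces to nonces and is extended homomorphically to terms, then $K\vdash t$ implies $h(K)\vdash h(t)$. Indeed, $h$ maps each inference to an inference.
\item[(D2)] For finite $K$, the relation $K\vdash t$ is decidable in polynomial time~\cite{RuT}.
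\item[(D3)] With atomic keys, every derivable term can be obtained by first decomposing and then composing. In particular, suppose $K$ consists of atoms and of ciphertexts under a symmetric key $\kappa\notin K$. Then every derivable atom, and every derivable ciphertext under $\kappa$, belongs to $K$.
\end{description}

\subsection{Datalog}
A \emph{program} is a finite set of rules $Q(\bar x)\leftarrow Q_1(\bar x_1),\ldots,Q_m(\bar x_m)$, evaluated on a finite structure. Arguments are constants of the structure or variables ranging over its universe. The structure's own relations, the \emph{inputs}, occur only in bodies. The other predicates are \emph{derived}. A program \emph{accepts} if it derives the nullary fact $\Goal$. It is \emph{safe} if each variable of a head occurs in the corresponding body. A \emph{$\ne$-program} may also have inequalities in bodies; a program may not.

The structure of a nonempty word has the positions as its universe. Its relations are $\First$, $\Last$, $\Next$, one unary relation for each letter, and the complements of all of these.

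\begin{theorem}[\cite{Pap}; see also~\cite{DEGV}]\label{thm:pap}
For every polynomial-time language $L$, some program accepts the structure of a nonempty word $w$ exactly when $w\in L$. It can be computed from a polynomially clocked machine for $L$.
\end{theorem}

\section{Protocol Model \& Leak Spectra}\label{sec:model}

\paragraph{Protocols and roles}
A protocol $P$ has finitely many constant atoms, a finite set $K_0$ of terms over them known to the intruder, a secret constant $s$, and finitely many roles. A role has nonce parameters $\nu_0,\ldots,\nu_{d-1}$, where $d\ge0$ is its \emph{width}, and finitely many variables of atomic sorts. Its script is a finite sequence of sends $!t$ and receives $?t$, with $t$ built from constants, parameters and variables. A variable of a fixed compound type can be written as a pattern of atomic variables.

The roles of positive width are the \emph{drawing roles} $X_1,\ldots,X_r$, with $r\ge1$. Their widths form the vector $\vd\in\N^r$.

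\paragraph{Pools}
Given freshness bounds $\vk\in\N^r$, role $X_i$ has a pool of new nonce atoms $\eta^i_p$, for $p\in\Z_{k_i}$. The agents of each role are numbered from $0$. Agent $t$ of $X_i$ is given
\begin{equation}\label{eq:alloc}
\nu_j:=\eta^i_{\,(td_i+j)\bmod k_i}\qquad(0\le j<d_i).
\end{equation}
For $d_i=1$, this is the canonical reuse of~\cite{BRS}.

\paragraph{Systems and runs}
The system $\Sys(\vn,\vk)$ has agents $0,\ldots,n_X-1$ of each role $X$. In a run, each agent has a \emph{well-typed assignment}, which maps its variables to constants or pool atoms of the right sorts. It executes a prefix of the resulting ground script, so an agent is one session. Actions are interleaved arbitrarily, provided that every received term is derivable from $K_0$ and the terms sent earlier. A run is \emph{leaky} if $s$ is derivable at its end.

\begin{definition}[Leak spectrum]
$\Leak(P)$ is the set of $\vk\in\N^r$ such that $\Sys(\vn,\vk)$ has a leaky run for some $\vn$.
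\end{definition}

Thus $\vk\notin\Leak(P)$ is parameterised secrecy at the bounds $\vk$.

\section{Two Examples}\label{sec:ex}

\subsection{Example 1: A Larger Pool Can Be Worse}
A single role draws a public challenge and an encryption key from the same pool:
\[
!\,\nu_0\,;\qquad !\,\enc(s,\nu_1).
\]
If $k$ is even, challenges have even indices and keys have odd indices, so $s$ stays secret. If $k$ is odd, agent $(k+1)/2$ publishes the key of agent $0$. The spectrum is the set of odd numbers.

\subsection{Example 2: Agents with Equal Nonces Cannot Always Be Merged}\label{ex:merge}
Let $a,b$ be distinct public names and $\kappa$ a secret key. Role $X$ has width one and a name variable $x$. Role $Y$ has width zero and a nonce variable $y$:
\begin{align*}
X:&\quad ?\,x\,;\quad !\,\enc(\langle x,\nu_0\rangle,\kappa),\\
Y:&\quad ?\,\enc(\langle a,y\rangle,\kappa)\,;\quad ?\,\enc(\langle b,y\rangle,\kappa)\,;\quad !\,s.
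\end{align*}
By (D3), a leak needs two agents of $X$ with the same nonce, one receiving $a$ and the other $b$. Agents $0$ and $k$ can do this, but no two of the first $k$ agents can.

So the cut-off $n_X=k_X$ stated in~\cite{BRS} fails for every $k$, already at width one. (The first example of that paper also calls for $k+1$ agents.) The faulty step is the downward run simulation, which merges agents that hold the same nonces even when they have received different messages.

\section{Maps on Pools \& an Order on Freshness Bounds}\label{sec:maps}

We first establish two properties that all spectra have.

\subsection{Transferring Attacks between Bounds}

\begin{definition}[Transfer order]
Write $\vl\sqsubseteq_{\vd}\vk$ if, for each $i$, we have $l_i\mid k_i$ or $d_i\mid k_i$. A set $S\subseteq\N^r$ is \emph{$\vd$-closed} if $\vk\in S$ and $\vl\sqsubseteq_{\vd}\vk$ imply $\vl\in S$.
\end{definition}

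\begin{lemma}[Transfer]\label{lem:transfer}
The spectrum of a protocol with widths $\vd$ is $\vd$-closed.
\end{lemma}
\begin{proof}
Take a leaky run at $\vk$, and let $\vl\sqsubseteq_{\vd}\vk$. For each $i$ we define a map $h$ on the pool of $X_i$ and an injection on its agents.

If $l_i\mid k_i$, put $h(\eta^i_p)=\eta^i_{p\bmod l_i}$ and map agent $t$ to agent $t$. Otherwise $d_i\mid k_i$; put $h(\eta^i_p)=\eta^i_{(p\bmod d_i)\bmod l_i}$ and map agent $t$ to agent $tl_i$. In both cases, by~\eqref{eq:alloc}, $h$ takes the parameters of an agent at $\vk$ to those of its image at $\vl$.

Fix all constants and all other agents, and apply $h$ to every assignment and message. By (D1), the result is a leaky run at $\vl$.
\end{proof}

\begin{corollary}[Aligned pools]\label{cor:aligned}
If $\vd\in\Leak(P)$, then $\Leak(P)=\N^r$. Otherwise, $P$ is secure whenever $d_i\mid k_i$ for all $i$, and also when nonces are never reused.
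\end{corollary}
\begin{proof}
If $d_i\mid k_i$ for all $i$, then $\vl\sqsubseteq_{\vd}\vk$ for every $\vl$. This gives the claims about pools. A finite run without reuse is, after renaming, a run at $\vk=m\vd$ for large $m$.
\end{proof}

\subsection{A Valid Cut-off}
Agents can be merged if their assignments agree as well as their nonces. This gives the following version of the saturation argument of~\cite{DLMS}. Let $\mu_X$ be the number of well-typed assignments for role $X$. Let $k_X$ be its pool size, taken to be $1$ at width zero. If $X$ has $v$ variables, then $\mu_X\le(|P|+\|\vk\|)^v$.

\begin{proposition}[Cut-off]\label{prop:cutoff}
If $\vk\in\Leak(P)$, then the system with $n_X=k_X\mu_X$ for each role has a leaky run. If each role has at most $v$ variables, membership in $\Leak(P)$ is decidable in time $(|P|+\|\vk\|)^{O(v+1)}$. In particular, every spectrum is feasible.
\end{proposition}
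\begin{proof}
The \emph{profile} of agent $t$ consists of its role $X$, the residue $t\bmod k_X$, and its assignment. Agents with equal profiles have equal ground scripts.

In a leaky run, keep only the earliest action for each profile and script position. The kept actions of a profile form a prefix of its script, in the right order. Every deleted send repeats an earlier kept send. Hence all kept receives remain enabled and $s$ remains derivable. The first $k_X\mu_X$ agents of $X$ include $\mu_X$ of each residue, so each profile can be given its own agent.

To decide secrecy, take one agent per profile and execute enabled actions until none remains. Knowledge only grows, so by induction this executes every action that occurs in any run of these agents. Then test whether $s$ is derivable. The time bound follows from (D2).
\end{proof}

\section{Computing on Cycles without Inequality}\label{sec:cycles}

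Let $\Cyc_{\vk}$ be the disjoint union of $\Z_{k_1},\ldots,\Z_{k_r}$. Its $i$-th component, called cycle $i$, carries the relation $E_i=\{(x,x+1):x\in\Z_{k_i}\}$ and a constant $0_i$ naming zero. There is a homomorphism $\Cyc_{\vk}\to\Cyc_{\vl}$ exactly when $l_i\mid k_i$ for all $i$. The purpose of this section is the following theorem.

\begin{theorem}[Datalog on cycles]\label{thm:cycles}
If $S\subseteq\N^r$ is feasible and divisor-closed, then some program, with no inequality or negation, accepts $\Cyc_{\vk}$ exactly when $\vk\in S$. It can be computed from a polynomially clocked machine for $S$.
\end{theorem}

Fix such an $S$. We first define it with inequalities and then remove them.

\subsection{A Program with Inequalities}

\begin{lemma}\label{lem:neq}
Some $\ne$-program $\Pi$ accepts $\Cyc_{\vk}$ exactly when $\vk\in S$.
\end{lemma}
\begin{proof}
Cut each cycle just before its zero and concatenate the resulting paths:
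\begin{gather*}
U_i(x)\leftarrow E_i(x,y),\qquad \First(0_1)\leftarrow{},\qquad \Last(x)\leftarrow E_r(x,0_r),\\
\Next(x,y)\leftarrow E_i(x,y),\,y\ne0_i,\qquad
\Next(x,0_{i+1})\leftarrow E_i(x,0_i)\quad(i<r).
\end{gather*}
These are the relations of the word $1^{k_1}2^{k_2}\cdots r^{k_r}$, with $U_i$ marking the letter $i$. Their complements are defined by
\begin{gather*}
\overline{U_i}(x)\leftarrow U_j(x)\ \ (j\ne i),\qquad
\overline{\First}(y)\leftarrow\Next(x,y),\qquad
\overline{\Last}(x)\leftarrow\Next(x,y),\\
\overline{\Next}(x,y)\leftarrow\Last(x),\qquad
\overline{\Next}(x,y)\leftarrow\Next(x,z),\,z\ne y.
\end{gather*}
Now apply Theorem~\ref{thm:pap} to the polynomial-time language $\{1^{k_1}\cdots r^{k_r}:\vk\in S\}$.
\end{proof}

\subsection{Naming the Quotients}
We now build a program $\Pi^*$ without inequalities. Its rules will not depend on $\vk$. Throughout, $\va=(a_1,\ldots,a_r)$ is a tuple with $a_i$ on cycle $i$ of $\Cyc_{\vk}$. Put
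\[
g(\va)=\bigl(\gcd(a_1,k_1),\ldots,\gcd(a_r,k_r)\bigr).
\]
Reduction on each cycle is a surjective homomorphism $\pi_{\va}:\Cyc_{\vk}\to\Cyc_{g(\va)}$. So $r$ elements are enough to name any quotient. The tuple of zeros names $\Cyc_{\vk}$ itself.

The first rules of $\Pi^*$ are $U_i(x)\leftarrow E_i(x,y)$ and
\begin{align*}
G_i(a,x,y;0_i,a)&\leftarrow U_i(a),U_i(x),U_i(y),\\
G_i(a,x,y;x,y)&\leftarrow U_i(a),U_i(x),U_i(y),\\
G_i(a,x,y;u',w')&\leftarrow G_i(a,x,y;u,w),E_i(u,u'),E_i(w,w'),\\
G_i(a,x,y;u,w)&\leftarrow G_i(a,x,y;u,z),G_i(a,x,y;z,w).
\end{align*}

\begin{lemma}\label{lem:gcd}
$G_i(a,x,y;u,w)$ is derived exactly when its arguments lie on cycle $i$ and $\gcd(a,y-x,k_i)$ divides $w-u$.
\end{lemma}
\begin{proof}
The rules keep all arguments on cycle $i$. Fix $a,x,y$. By the third rule, derivability depends only on $w-u$. By the others, the derivable differences form the least subset of $\Z_{k_i}$ that contains $a$ and $y-x$ and is closed under addition. As $\Z_{k_i}$ is finite, this is the subgroup they generate. It consists of the multiples of $\gcd(a,y-x,k_i)$.
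\end{proof}

\subsection{Replacing Inequality by Acceptance}
For each predicate $Q$ of $\Pi$, including the inputs $E_i$, introduce a predicate $Q^*$ with $r$ extra arguments $\va$. Every rule below that has the variables $\va$ also has $U_1(a_1),\ldots,U_r(a_r)$ in its body; we leave these atoms unwritten.

For each rule of $\Pi$, the program $\Pi^*$ has a \emph{starred copy}. In it, each atom $Q(\bar z)$ becomes $Q^*(\va,\bar z)$ and each inequality $x\ne y$ becomes $\Ne(\va,x,y)$. The remaining rules are the following, for all $i$, $j$ and $Q$:
\begin{align}
\Eq(\va,u,w)&\leftarrow G_i(a_i,0_i,0_i;u,w),\label{r:eq}\\
E_i^*(\va,x,y)&\leftarrow E_i(x,y),\label{r:edge}\\
Q^*(\va,y_1,\ldots,y_m)&\leftarrow Q^*(\va,x_1,\ldots,x_m),\ \Eq(\va,x_1,y_1),\ldots,\Eq(\va,x_m,y_m),\label{r:close}\\
\Ne(\va,x,y)&\leftarrow U_i(x),U_j(y)\qquad(i\ne j),\label{r:sort}\\
\Ne(\va,x,y)&\leftarrow G_i(a_i,x,y;0_i,b),\ \Goal^*(\va[i:=b]),\label{r:key}\\
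\Goal&\leftarrow\Goal^*(0_1,\ldots,0_r).\label{r:goal}
\end{align}
Here $\va[i:=b]$ is $\va$ with its $i$-th entry replaced by $b$. By Lemma~\ref{lem:gcd}, $\Eq(\va,u,w)$ is derived exactly when $\pi_{\va}(u)=\pi_{\va}(w)$.

Rule~\eqref{r:key} can derive false inequalities. The next lemma shows that it does so only in quotients that ought to be accepted anyway.

\begin{lemma}[Soundness]\label{lem:sound}
If $g(\va)\notin S$, then $\Pi^*$ does not derive $\Goal^*(\va)$ on $\Cyc_{\vk}$.
\end{lemma}
\begin{proof}
We prove two claims by induction on the height of a derivation in $\Pi^*$, simultaneously for all $\va$ with $g(\va)\notin S$:
\begin{enumerate}
\item[(i)] if $\Ne(\va,x,y)$ is derived, then $\pi_{\va}(x)\ne\pi_{\va}(y)$;
\item[(ii)] if $Q^*(\va,\bar x)$ is derived, then $Q(\pi_{\va}(\bar x))$ is an input fact or a derived fact of $\Pi$ on $\Cyc_{g(\va)}$.
\end{enumerate}
The lemma follows from (ii) with $Q=\Goal$, because $\Pi$ rejects $\Cyc_{g(\va)}$. Consider the last rule of the derivation.

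\emph{A starred copy.} By induction, $\pi_{\va}$ takes the premises to true premises of the original rule, including its inequalities. As $\pi_{\va}$ preserves the constants, that rule gives (ii).

\emph{Rules~\eqref{r:edge}, \eqref{r:close} and~\eqref{r:sort}.} The map $\pi_{\va}$ preserves edges, identifies $\Eq$-related elements, and keeps different cycles apart.

\emph{Rule~\eqref{r:key}.} Put $\va'=\va[i:=b]$, and suppose that $\pi_{\va}(x)=\pi_{\va}(y)$. Then $\gcd(a_i,k_i)$ divides $y-x$, so by Lemma~\ref{lem:gcd} it divides $b$. Hence $g(\va)$ divides $g(\va')$ in every coordinate. Since $S$ is divisor-closed and $g(\va)\notin S$, we get $g(\va')\notin S$. The premise $\Goal^*(\va')$ has a derivation of smaller height, so by (ii) the program $\Pi$ accepts $\Cyc_{g(\va')}$. This contradicts Lemma~\ref{lem:neq}, and (i) follows.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
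If $g(\va)\in S$, then $\Pi^*$ derives $\Goal^*(\va)$ on $\Cyc_{\vk}$.
\end{lemma}
\begin{proof}
We use strong induction on $\|g(\va)\|$.

\emph{Step 1: every true inequality is derived.} Let $\pi_{\va}(x)\ne\pi_{\va}(y)$. If $x$ and $y$ lie on different cycles, use~\eqref{r:sort}. If both lie on cycle $i$, then $b=\gcd(a_i,y-x,k_i)$ is a proper divisor of $\gcd(a_i,k_i)$. View $b$ as an element of cycle $i$ and put $\va'=\va[i:=b]$. Then $g(\va')$ is $g(\va)$ with its $i$-th entry replaced by $b$. So $g(\va')\in S$ and $\|g(\va')\|<\|g(\va)\|$, and by induction $\Goal^*(\va')$ is derived. Lemma~\ref{lem:gcd} gives $G_i(a_i,x,y;0_i,b)$. Rule~\eqref{r:key} now gives $\Ne(\va,x,y)$.

\emph{Step 2: derivations lift.} We claim that, for each input or derived fact $Q(\bar z)$ of $\Pi$ on $\Cyc_{g(\va)}$, the fact $Q^*(\va,\bar x)$ is derived for all $\bar x$ with $\pi_{\va}(\bar x)=\bar z$. By~\eqref{r:close}, it is enough to derive it for one such $\bar x$.

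Every edge of the quotient is the image of an edge, so~\eqref{r:edge} covers the inputs. For derived facts, use induction on the derivation in $\Pi$. Choose a preimage for the value of each variable in its last rule. All premises of the starred copy then hold, by this inner induction and Step~1. This proves the claim.

Since $\Pi$ accepts $\Cyc_{g(\va)}$, the claim gives $\Goal^*(\va)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
We have $g(0_1,\ldots,0_r)=\vk$. By~\eqref{r:goal} and the last two lemmas, $\Pi^*$ accepts $\Cyc_{\vk}$ exactly when $\vk\in S$. Each step of the construction is effective.
\end{proof}

\section{Every Feasible Closed Set is a Leak Spectrum}\label{sec:main}

It remains to find cycles in the pools and to run programs as protocols.

\subsection{The Graph of a Pool}
Fix widths $\vd$. Let $\Gr_{\vk}$ be the structure, without constants, whose universe is the set of pool atoms. Its relation $E_i$ consists of the pairs $(\nu_j,\nu_{j+1})$, for $0\le j\le d_i-2$, held by agents of $X_i$.

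\begin{lemma}\label{lem:graph}
If $d_i\mid k_i$, then $E_i$ is acyclic. Otherwise, $E_i$ is a directed cycle through all $k_i$ atoms of pool $i$.
\end{lemma}
\begin{proof}
Every edge has the form $(\eta^i_p,\eta^i_{p+1})$. It is present exactly when $p\equiv td_i+j\pmod{k_i}$ for some $t\ge0$ and $0\le j\le d_i-2$. If $d_i\mid k_i$, the edge with $p=k_i-1$ is absent. Otherwise $e=\gcd(d_i,k_i)$ is at most $d_i-1$. The residues $td_i$ run through all multiples of $e$, and $j$ takes all the values $0,\ldots,e-1$. So every $p$ occurs.
\end{proof}

\subsection{Programs as Protocols}
We use the encoding of Horn clauses from~\cite{DLMS}. Take a secret key $\kappa$ and a name $\tau_Q$ for each predicate $Q$. Let $K_0$ consist of these names, and let $s$ be a further key. Encode facts as
\[
[Q(x_1,\ldots,x_m)]=\enc(\langle\tau_Q,x_1,\ldots,x_m\rangle,\kappa).
\]
For a safe program $\Gamma$ without constants and with inputs $E_1,\ldots,E_r$, the protocol $P_\Gamma$ has these roles:
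\begin{itemize}
\item the drawing role $X_i$, of width $d_i$, which sends $[E_i(\nu_j,\nu_{j+1})]$ for $0\le j\le d_i-2$;
\item for each rule $H\leftarrow B_1,\ldots,B_m$, a role $?[B_1];\ldots;?[B_m];\,![H]$ of width zero, with variables of sort nonce;
\item the role $?[\Goal];\,!s$, of width zero.
\end{itemize}

\begin{lemma}\label{lem:compile}
$\vk\in\Leak(P_\Gamma)$ exactly when $\Gamma$ accepts $\Gr_{\vk}$.
\end{lemma}
\begin{proof}
Until $s$ is sent, the intruder has seen only names and ciphertexts under $\kappa$. By (D3), during this time $s$ is not derivable, and an encoded fact can be received only if it was sent earlier. By induction on the run, every fact sent is an input or derived fact of $\Gamma$ on $\Gr_{\vk}$. A leak therefore implies acceptance.

Conversely, suppose $\Gamma$ accepts. The first $k_i$ agents of $X_i$ send all of $E_i$. Replay a derivation of $\Goal$, with a new agent for each rule application, and then run the last role.
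\end{proof}

\subsection{The Characterisation}

\begin{theorem}[Leak spectra]\label{thm:main}
Let $\vd\in\N^r$ and $S\subseteq\N^r$. In the model of Section~\ref{sec:model}, the following are equivalent:
\begin{enumerate}
\item $S=\Leak(P)$ for some protocol $P$ with widths $\vd$;
\item $S$ is feasible and $\vd$-closed.
\end{enumerate}
Under condition 2, such a $P$ can be computed from $\vd$ and a polynomially clocked machine for $S$. It uses only pairing and symmetric encryption under one key.
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ is Lemma~\ref{lem:transfer} and Proposition~\ref{prop:cutoff}.

$(2\Rightarrow1)$. By Lemma~\ref{lem:compile}, we need a safe program $\Gamma$ without constants that accepts $\Gr_{\vk}$ exactly when $\vk\in S$. If $\vd\in S$, then $S=\N^r$, and the rule $\Goal\leftarrow{}$ will do. So assume $\vd\notin S$.

\emph{Step 1: selecting the pools that form cycles.} For $J\subseteq\{1,\ldots,r\}$, let $\vk_J$ be the restriction of $\vk$ to $J$. Let $(\vk_J,\vd)$ be the vector that agrees with $\vk$ on $J$ and with $\vd$ elsewhere. The set $S_J=\{\vk_J:(\vk_J,\vd)\in S\}$ is feasible and divisor-closed. Put $J(\vk)=\{i:d_i\nmid k_i\}$. We claim that
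\begin{equation}\label{eq:J}
\vk\in S\iff \vk_J\in S_J\text{ for some nonempty }J\subseteq J(\vk).
\end{equation}
From right to left, use $\vk\sqsubseteq_{\vd}(\vk_J,\vd)$. From left to right, take $J=J(\vk)$. Then $(\vk_J,\vd)\sqsubseteq_{\vd}\vk$, so $(\vk_J,\vd)\in S$. This $J$ is nonempty because $\vd\notin S$.

\emph{Step 2: removing the constants.} For each nonempty $J$, Theorem~\ref{thm:cycles} gives a program $\Pi_J$ for $S_J$, over the inputs $E_i$ and constants $0_i$ with $i\in J$. Rename the derived predicates of these programs apart, and call their goals $\Goal_J$.

The program $\Gamma$ has the usual two rules defining the transitive closure $R_i$ of each $E_i$, and the rules $D_J(x)\leftarrow E_i(x,y)$ for $i\in J$. It also has every rule of every $\Pi_J$, modified as follows:
\begin{itemize}
\item each $0_i$ is replaced by a new variable $o_i$;
\item each derived predicate receives the extra arguments $\vo=(o_i)_{i\in J}$;
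\item the body receives $R_i(o_i,o_i)$ for each $i\in J$, and $D_J(x)$ for each original variable $x$.
\end{itemize}
Finally, $\Gamma$ has the rules $\Goal\leftarrow\Goal_J(\vo)$. It is safe and has no constants.

\emph{Step 3: correctness.} Apply Lemma~\ref{lem:graph}. If $J\not\subseteq J(\vk)$, then some $E_i$ with $i\in J$ is acyclic, and no modified rule of $\Pi_J$ fires. If $J\subseteq J(\vk)$, then the pools in $J$ are cycles and $D_J$ is their union. Every choice of base points $\vo$ makes them a copy of $\Cyc_{\vk_J}$, on which the modified rules with that $\vo$ evaluate $\Pi_J$. So some $\Goal_J(\vo)$ is derived exactly when $J\subseteq J(\vk)$ and $\vk_J\in S_J$. Now use~\eqref{eq:J}.
\end{proof}

\begin{corollary}[One pool]\label{cor:one}
A set $S\subseteq\N$ is the spectrum of a protocol with one drawing role exactly when it is feasible and divisor-closed. If such a set is not $\N$, the possible widths are exactly the numbers outside $S$, and every protocol with spectrum $S$ is secure with fresh nonces.
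\end{corollary}
\begin{proof}
Every $d$-closed set is divisor-closed, and $\N$ is $d$-closed. Let $S\ne\N$ be divisor-closed. If $d\notin S$, then $S$ contains no multiple of $d$, so it is $d$-closed. If $d\in S$, it is not $d$-closed. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:aligned}.
\end{proof}

Thus width one allows only the spectra $\emptyset$ and $\N$. Width two allows, in addition, every feasible divisor-closed set of odd numbers. The Mersenne primes together with $1$ form one such set.

\section{The Cost of Deciding Parameterised Secrecy}\label{sec:decide}

All the protocols constructed in this section have a single drawing role, of width two, and are secure with fresh nonces. We write $q_1<q_2<\cdots$ for the odd primes.

\subsection{The Cut-off is Optimal}

\begin{theorem}\label{thm:tight}
For every $v\ge0$ there is a protocol whose drawing role $X$ has $v$ variables and which has the following property. For every odd $k$, the least $n_X$ for which some system leaks is $k\mu_X=k^{v+1}$.
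\end{theorem}
\begin{proof}
Let $X$ have nonce variables $x_1,\ldots,x_v$ and script
\[
![E(\nu_0,\nu_1)]\,;\quad ?[D(x_1)]\,;\ \ldots\,;\ ?[D(x_v)]\,;\quad ![A_{v+1}(x_1,\ldots,x_v,\nu_0)].
\]
Add the role $?[A_0];\,!s$. Add also the roles that encode $D(x)\leftarrow E(x,y)$ and, for $0\le j\le v$ and $\bar x=(x_1,\ldots,x_j)$, the rules
\begin{align*}
W_j(\bar x,y,z)&\leftarrow A_{j+1}(\bar x,y),E(y,z),\\
W_j(\bar x,y,z)&\leftarrow W_j(\bar x,y,u),W_j(\bar x,u,z),\\
A_j(\bar x)&\leftarrow W_j(\bar x,y,y).
\end{align*}
There are no nonce constants, so $\mu_X=k^v$. As in Lemma~\ref{lem:compile}, before a leak a fact can be received only after it has been sent. So $A_j(\bar x)$ can be produced exactly when $A_{j+1}(\bar x,y)$ has been sent for every $y$ on some nonempty closed $E$-walk.

For even $k$ there is no such walk, and hence no leak. For odd $k$, every such walk visits the whole pool, by Lemma~\ref{lem:graph}. By induction on $j$, a leaky run then sends all $k^j$ facts of the form $A_j(\bar x)$, for each $j\le v+1$. Each agent of $X$ sends at most one fact $A_{v+1}$, and no other role sends any. Thus $n_X\ge k^{v+1}$.

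Conversely, for odd $k$ the parameter $\nu_0$ takes every value in the pool. So all the facts $A_{v+1}$ can be sent, and the protocol leaks. By Proposition~\ref{prop:cutoff}, $k^{v+1}$ agents of $X$ suffice.
\end{proof}

In particular, no cut-off of the form $f(P)\,k^c$ holds, for any function $f$ and constant $c$.

\subsection{Complexity for a Fixed Protocol}

\begin{theorem}\label{thm:hard}
There is a fixed protocol whose spectrum, written in binary, is EXPTIME-complete under polynomial-time many-one reductions. Also, for every $m$ there is a protocol whose spectrum cannot be decided in deterministic time $O(k^m)$.
\end{theorem}
\begin{proof}
Every spectrum is in EXPTIME by Proposition~\ref{prop:cutoff}. By padding, there is an EXPTIME-complete language $L\subseteq\{0,1\}^*$ decidable in time $2^{O(|w|)}$. For $w=w_1\cdots w_\ell$, put
\[
c(w)=q_{3\ell+3}\prod_{i=1}^{\ell}q_{3i-2+w_i}.
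\]
This number is computable in polynomial time and is at least $2^\ell$. If $c(w)\mid c(w')$, then the first factor forces $|w|=|w'|$, and the others force $w=w'$.

Let $S$ be the set of odd $k$ such that every $w$ with $c(w)\mid k$ belongs to $L$. It is divisor-closed. It is feasible, since only words of length at most $\log_2k$ matter: there are fewer than $2k$ of them, and each is tested in time $k^{O(1)}$. Finally, $c(w)\in S$ exactly when $w\in L$. By Corollary~\ref{cor:one}, $S$ is a spectrum at width two.

For the second claim, let $M_1,M_2,\ldots$ be a standard enumeration of Turing machines in which each occurs infinitely often. Let $S$ consist of $1$ and those $q_i$ that $M_i$ does not accept within $q_i^{m+1}$ steps. This set is feasible and divisor-closed, and omits $2$, so it is a spectrum at width two. A machine running in time $O(k^m)$ answers wrongly on $q_i$ for each of its sufficiently large indices $i$.
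\end{proof}

\subsection{Choosing the Freshness Bound}

\begin{theorem}\label{thm:undec}
For protocols with one drawing role:
\begin{enumerate}
\item secrecy for some $k$ is decidable;
\item secrecy for every $k\ge2$ is $\Pi^0_1$-complete;
\item secrecy for all sufficiently large $k$ is $\Sigma^0_2$-complete;
\item no computable function of $P$ bounds the elements of $\Leak(P)$ whenever this set is finite.
\end{enumerate}
The lower bounds hold for protocols of width two that are secure with fresh nonces.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:aligned}, item 1 only requires testing $k=d$. The upper bounds in items 2 and 3 hold because $k\in\Leak(P)$ is decidable uniformly in $P$ and $k$.

Given a machine $M$, let $S_M$ consist of $1$ and of $q_t$ if $M$ halts on empty input at exactly step $t\ge1$. This set is divisor-closed and omits $2$. A polynomially clocked machine for it can be computed from $M$. Theorem~\ref{thm:main} therefore effectively yields a protocol of width two with spectrum $S_M$. It is secure for all $k\ge2$ exactly when $M$ does not halt, which proves item 2. Its spectrum is always finite, and any bound on it bounds the halting time of $M$. This proves item 4.

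For item 3, put $q_t$ in the set whenever a given enumerator prints a new element at step $t$. The spectrum is then finite exactly when the enumerated set is finite, and that problem is $\Sigma^0_2$-complete~\cite{Soare}.
\end{proof}

\section{Scope and Limitations}\label{sec:scope}

\paragraph{The allocation}
The characterisation concerns the counter allocation~\eqref{eq:alloc}, which is one way of completing the model of~\cite{BRS}. If each nonce parameter has a pool of its own, the argument of Lemma~\ref{lem:transfer} makes secrecy independent of the pool sizes. Key rotation, where agent $t$ holds $(\eta_t,\eta_{t+1})$, gives a full cycle for every $k$. There the same proofs, with $J=\{1,\ldots,r\}$, show that the spectra are exactly the feasible divisor-closed sets.

\paragraph{The protocols}
Our constructions are artificial, and we do not claim that deployed protocols have complicated spectra. Roles are arbitrary scripts; we do not require them to fit together into a single honest execution. Disequality tests and replay caches are outside the model, and either would invalidate the proof of Lemma~\ref{lem:transfer}.

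\paragraph{The well-typed intruder}
Our constructions do not rely on a weak intruder. All their variables are bound by matching ciphertexts sent earlier. They therefore behave identically if the intruder has nonces of its own or may substitute arbitrary terms. Typing is needed for the upper bound, and its effect can be stated exactly.

\begin{proposition}
If variables may be assigned arbitrary terms, the spectra of protocols with one drawing role are exactly the recursively enumerable divisor-closed sets.
\end{proposition}
\begin{proof}
Leaky runs can be enumerated, and Lemma~\ref{lem:transfer} does not use typing. Conversely, $\N$ is a spectrum, so let $S\ne\N$ be such a set and choose a width $d\notin S$. Represent $m$ by $\hash^m(c)$, for a constant $c$. Encode as before the rules
\[
L(x,y,\hash(c))\leftarrow E(x,y),\qquad L(x,z,\hash(u))\leftarrow L(x,y,u),E(y,z).
\]
From $L(x,x,u)$, start a counter machine that semi-decides $S$ on input $u$. Use one predicate per control state, the pattern $c$ for a zero test, and the pattern $\hash(u)$ for increments and decrements. Acceptance gives $\Goal$. The protocol leaks exactly when some closed walk has its length in $S$. By Lemma~\ref{lem:graph}, this means that $d\nmid k$ and some multiple of $k$ lies in $S$. As $S$ is divisor-closed and omits $d$, this is equivalent to $k\in S$.
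\end{proof}

\section{Conclusions}

For cyclic pools and well-typed roles without disequality tests, the dependence of secrecy on the freshness bounds is constrained only by the transfer order and by polynomial time. Taking the pool very large does not in itself make a verification result reusable, and there is no computable size beyond which finite spectra end. Alignment does make it reusable. If a protocol is secure for any pool sizes at all, it is secure whenever each pool size is a multiple of the number of nonces that a session of that role draws.

Our programs use many variables. It remains open which spectra occur when each role has only two or three.

\end{document}
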